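# Minimax Variance Inflation of the Global Minimum Variance Portfolio under Sparse Covariances beyond the Consistency Range

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider portfolios estimated from $n$ Gaussian return vectors in dimension $p$. The covariance has diagonal entries at most one, eigenvalues at least $1/\kappa$, and columns in a weak $\ell_q$ ball of radius $c\in[1,p]$. Lee and Lee (2021) studied the global minimum variance portfolio when $c$ is small enough for consistent estimation. We determine what can be achieved for larger $c$. For fixed $q\in[0,1)$ and $\kappa>1$, and $n\ge C\log(ep)$, the minimax ratio of out-of-sample variance to minimum variance has order
$$1+\min\{\delta,\ p/n\},\qquad \delta=c\{\log(ep/c)/n\}^{(1-q)/2}.$$
Suitably tuned post-processed posteriors attain this order. For exact sparsity, when $\log(ep/c)=o(n)$ and $1\ll\delta\ll p/n$, the minimax ratio lies asymptotically between $(\kappa-1)\delta/\sqrt2$ and $\kappa\delta/\sqrt2$. This gives the exact constant when $\kappa\to\infty$. The lower bound comes from a sparse market containing a perfect hedge that cannot be learned from the data.

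## 1 Introduction

Let $X_1,\ldots,X_n$ be independent $N_p(0,\Sigma_0)$ vectors of asset returns. A portfolio is a vector $w$ with $\mathbf 1^Tw=1$, and the global minimum variance portfolio (GMVP) $w_0$ minimizes $w^T\Sigma_0w$ among portfolios. We ask how much variance an investor must accept when $p$ is large and $\Sigma_0$ is unknown but sparse.

Bickel and Levina (2008) estimated sparse covariances by thresholding. Cai and Zhou (2012) proved that thresholding is minimax in spectral norm when $p\ge n^\beta$ for some $\beta>1$ and $c\lesssim n^{(1-q)/2}(\log p)^{-(3-q)/2}$. Rigollet and Tsybakov (2012) gave lower bounds in other norms without the condition on $p$. Lee and Lee (2021) applied thresholding to inverse-Wishart posterior draws. For the resulting post-processed posterior (PPP), they bounded the risk under the loss $\|w-w_0\|^2/\|w_0\|^2$ by a multiple of $1/n+c^2(\log p/n)^{1-q}$, assuming that this quantity tends to zero. Their lower bound adapts that of Cai and Zhou.

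For exact sparsity, this theory stops at about $\sqrt{n/\log p}$ nonzero covariances per asset. Beyond that point the Euclidean loss is uninformative, since the equally weighted portfolio always has loss at most one. We therefore use the same loss in the norm induced by $\Sigma_0$, which amounts to the variance ratio
$$\mathrm{VR}(w)=\frac{w^T\Sigma_0w}{w_0^T\Sigma_0w_0}=1+\frac{(w-w_0)^T\Sigma_0(w-w_0)}{w_0^T\Sigma_0w_0}.$$

Out-of-sample variance has been analysed for many particular portfolios. Examples include El Karoui (2013), Bodnar, Parolya and Schmid (2018) and Chang et al. (2026). DeMiguel et al. (2009) and Fan, Zhang and Yu (2012) studied norm constraints. We know of no earlier determination of the minimax variance ratio over sparse covariances in the range where it diverges. The least favourable matrices of Cai and Zhou cannot give such a result: their condition numbers are bounded, so equal weights have bounded variance ratio on them.

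With $\delta$ as in the abstract, our contributions are the following.

* For fixed $q$ and $\kappa$ and $n\ge C\log(ep)$, the minimax variance ratio has order $1+\min\{\delta,p/n\}$, with no logarithmic gap. In particular, when $p/n\to\infty$, exact sparsity improves the order until there are about $p/\sqrt{n\log n}$ nonzero entries per column.
* For $q=0$, $\log(ep/c)=o(n)$ and $1\ll\delta\ll p/n$, we find the leading constant up to the factor $\kappa/(\kappa-1)$. It is exact when $\kappa\to\infty$, and a polynomial-time estimator attains it.
* Lee and Lee's portfolio theorem requires the eigenvalue floor of the PPP to be below $\lambda_{\min}(\Sigma_0)$. We give an example in which every such floor yields a ratio of order at least $\delta^2$, whereas a floor of size $\delta$ yields $O(\delta)$.

Section 2 gives the procedures and upper bounds. Section 3 gives the lower bound, and Section 4 discusses what remains open. Proofs omitted from these sections are in the supplementary material.

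## 2 Post-Processed Posteriors beyond the Consistency Range

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Let $[p]=\{1,\ldots,p\}$ and $S_n=n^{-1}\sum_iX_iX_i^T$. Constants $C$ may change from line to line.

For $p\ge2$, $q\in[0,1)$, $c\in[1,p]$ and $\kappa>1$, let
$$\mathcal G_q(c,\kappa)=\big\{\Sigma:\ |\sigma_{-j,j}|_{(l)}^q\le c/l \text{ and } \sigma_{jj}\le1\text{ for all }j,l,\ \ \lambda_{\min}(\Sigma)\ge1/\kappa\big\}.$$
Here $|\sigma_{-j,j}|_{(l)}$ is the $l$th largest absolute off-diagonal entry of column $j$, and $0^0=0$. This is Lee and Lee's class $\mathcal G_q(c_{n,p},M_0,M_1)$ divided by $M_0$, with $c=c_{n,p}/M_0^q$ and $\kappa=M_0/M_1$. Their eigenvalue inequality is strict, which does not affect our bounds. Put
$$L=\log(ep/c),\qquad \delta=c(L/n)^{(1-q)/2}.$$

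For positive definite $A$, let $w(A)=A^{-1}\mathbf 1/(\mathbf 1^TA^{-1}\mathbf 1)$. Thus $w_0=w(\Sigma_0)$. We write $v_0=w_0^T\Sigma_0w_0$, so that $\|w_0\|^2\le\kappa v_0$.

### 2.2 Algorithms

Let $IW_p(B_0,\nu_0)$ have density proportional to $|\Sigma|^{-\nu_0/2}\exp\{-\mathrm{tr}(\Sigma^{-1}B_0)/2\}$. We take $\nu_0=2p+2$, so the initial posterior is $IW_p(B_0+nS_n,\,n+2p+2)$. Let $\gamma$ be a sufficiently large absolute constant.

(a) *Thresholding PPP* (Lee and Lee, 2021). Take $B_0=I_p$. From each posterior draw $\Sigma$, form $H$ by setting to zero the entries of absolute value less than a threshold $t$. For a floor $\epsilon>0$, return
$$w\big(H+\{\epsilon-\lambda_{\min}(H)\}_+I_p\big).$$

(b) *Conjugate posterior.* Take $B_0=\gamma pI_p$ and return $w(\Sigma)$ for each draw.

### 2.3 Minimax analysis

A rule is any portfolio $\hat w$ computed from the data, possibly with randomization. Its risk is $E\,\mathrm{VR}(\hat w)$. For a posterior draw, this is the P-risk of Lee and Lee (2018) with loss VR. Define
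$$\mathcal R^*=\inf_{\hat w}\ \sup_{\Sigma_0\in\mathcal G_q(c,\kappa)}E\,\mathrm{VR}(\hat w).$$
A lower bound on $\mathcal R^*$ therefore applies to all point estimators, posteriors and post-processed posteriors.

**Theorem 2.1.** *There is $C=C(q)$ such that the following holds when $n\ge C\log(ep)$. Uniformly over $\mathcal G_q(c,\kappa)$, procedure (a) with $t=\gamma\sqrt{L/n}$ and $\epsilon=\delta$ has risk at most $C(1+\kappa\delta)$, and procedure (b) has risk at most $C(1+\kappa p/n)$.*

The next example shows that a bounded floor is not enough with Lee and Lee's threshold.

**Proposition 2.2.** *Let $t=\gamma\sqrt{\log p/n}\le1/8$. Let $k\in[1/t,2/t]$ and $\theta\in[2,1/(2t)]$ be integers such that $k\theta^2$ divides $p$. There is $\Sigma_0\in\mathcal G_0(k\theta,2)$ at which procedure (a), with threshold $t$ and any floor $\epsilon\le1$, has risk at least $\theta^2/C$, for an absolute constant $C$.*

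In this class $\delta\le2\theta$, so the bound of Theorem 2.1 is $O(\theta)$.

To study the leading constant, we consider sequences satisfying
$$q=0,\quad c=s\in\mathbb N,\quad L=o(n),\quad \delta=s\sqrt{L/n}\to\infty,\quad \delta=o(p/n). \tag{S}$$
These conditions imply $s\to\infty$ and $L\to\infty$. The parameter $\kappa>1$ may vary arbitrarily along the sequence.

Fix $\eta\in(0,1)$, and put $\tau=(1+\eta)\sqrt{2L/n}$ and $\Delta=(s+1)\tau$. This threshold level is familiar from sparse normal means (Donoho et al., 1992). Let $T$ apply $x\mapsto\mathrm{sign}(x)(|x|-\tau)_+$ to each entry of a matrix. Set
$$\tilde A=T(S_n)+(1+2\eta)\Delta I_p,$$
and obtain $\hat A$ from $\tilde A$ by raising every eigenvalue below $\eta\Delta$ to $\eta\Delta$.

**Theorem 2.3.** *Under (S),*
$$\sup_{\Sigma_0\in\mathcal G_0(s,\kappa)}E\,\mathrm{VR}\{w(\hat A)\}\le\{(1+\eta)^2+o(1)\}\,\kappa\delta/\sqrt2 .$$

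The three results are proved in Sections A and B of the supplementary material.

## 3 Minimax Lower Bound for the Global Minimum Variance Portfolio

### 3.1 A market with a hidden hedge

About half of the assets will form sectors whose returns add up to an unknown linear combination of factors. The remaining assets trade those factors. An investor who knows the coefficients can hedge perfectly. To hide the coefficients, we split each factor among a few randomly chosen sectors and add sector noise that sums to zero.

Fix $\eta$ such that $1/\eta\ge10$ is an integer, and let $d=d(\eta)$ be a sufficiently large constant. Write $P_N=I_N-\mathbf 1\mathbf 1^T/N$. For every $N$ there is a symmetric matrix $\Lambda$, with at most $d$ nonzero entries per row, such that
$$P_N\preceq\Lambda\preceq(1+\eta)P_N .$$
Indeed, for even $d_0\ge4$ and all large $N$, some $d_0$-regular graph on $N$ vertices has all nontrivial adjacency eigenvalues at most $2\sqrt{d_0-1}+1$ in absolute value (Friedman, 2008). Take $d_0$ large and rescale its Laplacian. For the finitely many remaining $N$, take $\Lambda=P_N$.

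Let $m,N,k$ be positive integers with $k$ dividing $N$, and put $a=N/m$ and $\beta=a/k$. Suppose that, for some $r\in(0,1]$,
$$dn\le m\le\eta p/4,\qquad a\le\eta^2, \tag{C1}$$
$$\frac pN\Big(d+\frac{1+2\eta}{2}\,k\beta^q\Big)\le c, \tag{C2}$$
$$\frac kr\Big[\frac{2k}{\eta N}\exp\Big\{\frac{(1+r)(1+\eta)}2\,n\beta^2\Big\}\Big]^r\le\frac{\eta^2}4 . \tag{C3}$$

*Assets.* Form $m$ groups of $\theta=2\lfloor p/(4m)\rfloor$ assets. Collect the groups into clusters, each containing between $\eta^{-2}$ and $2\eta^{-2}$ groups. Divide the other assets as evenly as possible into $N$ sectors, of sizes $t_j$. By (C1),
$$(1-\eta)\frac p2\le m\theta\le\frac p2,\qquad (1-\eta)\frac p{2N}\le t_j\le(1+2\eta)\frac p{2N}. \tag{1}$$

*Prior.* Let $\alpha_1,\ldots,\alpha_m$ be independent and uniform on $\{x:(1-\eta)a\le|x|\le a\}$. Divide the sectors into $k$ classes of size $N/k$, and give each sector
$$u=\lceil(1+\eta)mk/N\rceil\le(1+2\eta)mk/N$$
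slots. Independently for each class $i\in[k]$, and independently of $\alpha$, choose a uniformly random injection from $[m]$ into the slots of that class. Let $\pi(g,i)$ be the sector that receives $g$.

*Returns.* Take independent variables $\zeta_{gi}\sim N(0,1/k)$, a vector $\xi\sim N_N(0,\Lambda)$, and a variable $F_l\sim N(0,1)$ for each cluster $l$. Define
$$U_g=\sum_{i=1}^k\zeta_{gi},\qquad D_j=\sum_{(g,i):\,\pi(g,i)=j}\alpha_g\zeta_{gi}.$$
Every asset in sector $j$ returns $D_j+\xi_j$. If group $g$ lies in cluster $l$, half of its assets return $U_g+\sqrt\eta F_l$ and half return $-U_g+\sqrt\eta F_l$. Let $K=K(\alpha,\pi)$ be the covariance of these returns, and put
$$\Sigma_0=\frac1\kappa I_p+\frac{1-1/\kappa}{1+2\eta}\,K. \tag{2}$$

**Lemma 3.1.** *Under (C1) and (C2), every matrix (2) belongs to $\mathcal G_q(c,\kappa)$ and satisfies $v_0\le4/\{(1-\eta)\kappa p\}$.*

We give the investor more information than the returns contain. Let $Y=D+\xi'$, with an independent $\xi'\sim N_N(0,I_N)$, and let $V=\alpha^TU=\mathbf 1^TD$. Let $\mathcal D$ consist of $n$ copies of $(U,Y,V)$, independent given $(\alpha,\pi)$. We have
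$$P_NY+(V/N)\mathbf 1=D+P_N\xi'.$$
Adding independent $N(0,\Lambda-P_N)$ noise reproduces the sector returns. Hence a sample from (2) can be simulated from $\mathcal D$ without knowing $(\alpha,\pi)$.

**Lemma 3.2.** *Under (C1) and (C3), $E\|E(\alpha\mid\mathcal D)\|^2\le\eta^2ma^2$.*

**Lemma 3.3.** *Under (C1) and (C3), every rule based on $\mathcal D$ satisfies $E\,\hat w^TK\hat w\ge(1-4\eta)/m$.*

The expectations in these two lemmas include the prior. The proofs are in Section C of the supplementary material. Combining Lemmas 3.1 and 3.3 with (2), we obtain, under (C1)–(C3),
$$\mathcal R^*\ge\frac{(1-4\eta)(1-\eta)}{1+2\eta}(\kappa-1)\frac p{4m}\ge(1-7\eta)(\kappa-1)\frac p{4m}. \tag{3}$$

### 3.2 The minimax rate and the leading constant

**Theorem 3.4.** *(i) There is $C=C(q)$ such that, if $n\ge\log(ep)$ and $\min\{\delta,p/n\}\ge C$, then*
$$\mathcal R^*\ge C^{-1}(\kappa-1)\min\{\delta,p/n\}.$$
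*(ii) Under (S), $\mathcal R^*\ge\{1-o(1)\}(\kappa-1)\delta/\sqrt2$.*

*Proof.* (i) The class shrinks as $c$ decreases. Also, $\delta$ is continuous in $c$ and is at most one at $c=1$. If $\delta>p/n$, we can therefore lower $c$ until $\delta=p/n$. So assume $C\le\delta\le p/n$.

Take $\eta=1/10$ and $r=1$. Put $x=\sqrt{L/n}\le1$ and $\vartheta=(1-q)/(1+q)$. Fix $b\in(0,1/200]$ with $1.1b^2\le\vartheta$, and let $B=\max\{d+2,\,10^5\}$. Choose
$$k=\lceil x^{-q}\rceil,\qquad N=k\lceil Bp/(ck)\rceil,\qquad m=\lceil N/(kbx)\rceil .$$
Since $\delta=cx^{1-q}\le p/n$ and $n\ge x^{-2}$, we have $p/c\ge x^{-(1+q)}$. It follows that
$$k\le2(p/c)^{q/(1+q)},\qquad \frac{Bp}c\le N\le\frac{2Bp}c,\qquad \frac{Bp}{2b\delta}\le m\le\frac{4Bp}{b\delta}.$$
Moreover, $\beta\le bx$ and $a\le2b$. Thus (C1) holds when $C$ is large. Condition (C2) holds because $k\beta^q\le2$. The left side of (C3) is at most
$$\frac{80}B(p/c)^{-\vartheta}(ep/c)^{1.1b^2}\le\frac{80e}B\le\frac1{400}.$$
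Inequality (3) now proves (i).

(ii) Fix an admissible $\eta$ and take $r=\eta$. With $\beta_0=(1-2\eta)\sqrt{2L/n}$, choose
$$k=\lceil2d/\eta\rceil,\qquad N=k\Big\lceil\frac{(1+3\eta)p}{2s}\Big\rceil,\qquad m=\Big\lceil\frac N{k\beta_0}\Big\rceil .$$
Condition (C2) holds because $d\le\eta k/2$. We have
$$m\sim\frac{(1+3\eta)p}{2s\beta_0}\asymp\frac p\delta,\qquad a\le k\beta_0\to0,$$
so (C1) holds eventually. Finally, $N\asymp e^L$, while the exponential in (C3) is at most $\exp\{(1-\eta)^2L\}$. Hence (C3) also holds eventually. By (3),
$$\mathcal R^*\ge\{1-o(1)\}\frac{(1-7\eta)(1-2\eta)}{1+3\eta}\cdot\frac{(\kappa-1)\delta}{\sqrt2}.$$
Letting $\eta\downarrow0$ completes the proof. ∎

Together with Theorems 2.1 and 2.3 and the trivial bound $\mathcal R^*\ge1$, this gives the main result.

**Corollary 3.5.** *(i) Fix $q\in[0,1)$ and $\kappa>1$. For $1\le c\le p$ and $n\ge C(q)\log(ep)$,*
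$$\mathcal R^*\asymp1+\min\Big\{c\Big(\frac{\log(ep/c)}n\Big)^{(1-q)/2},\ \frac pn\Big\}.$$
*If in addition $\kappa\ge2$ and $\min\{\delta,p/n\}\ge C(q)$, then $\mathcal R^*\asymp\kappa\min\{\delta,p/n\}$, with constants depending only on $q$.*

*(ii) Under (S), if $\kappa\to\infty$, then*
$$\mathcal R^*\sim\kappa s\sqrt{\frac{\log(p/s)}{2n}} .$$

For example, take $p=n^2$, $s=n$ and $\kappa\to\infty$. Then $\mathcal R^*\sim\kappa\sqrt{(n\log n)/2}$. Without the sparsity assumption, which is the case $c=p$, the order is $\kappa n$.

## 4 Discussion

For fixed $\kappa$, the rate $\delta^2$ of the consistency range does not extend beyond it. The optimal variance ratio grows linearly in $\delta$ and saturates at $p/n$. Post-processed posteriors remain rate-optimal throughout, provided that the eigenvalue floor or the prior scale grows. The case $c=p$ also bears on Lee and Lee's closing question about covariances without sparsity: with only their diagonal and eigenvalue bounds retained, the minimax ratio has order $1+p/n$.

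Some questions remain. For bounded $\kappa$, our constants under (S) differ by the factor $\kappa/(\kappa-1)$. We have not found the leading constant for $q>0$ or for $\delta\gtrsim p/n$. The constant in Theorem 2.3 is proved for a point estimator, not for the thresholding PPP. Finally, the tuning of our procedures uses $c$ and $q$.

# Supplementary Material

Throughout, $\sigma_{ij}$ denotes an entry of $\Sigma_0$, and $W_p(\nu,I_p)$ is the standard Wishart law with $\nu$ degrees of freedom.

## A Proof of Theorem 2.1 and Proposition 2.2

**Lemma A.1.** *Let $\Sigma$ be an initial posterior draw in procedure (a), and let $G=\Sigma-\Sigma_0$. There is an absolute constant $C$ such that, for $n\ge C$ and $0<x\le1$,*
$$EG_{ij}^4\le C/n^2,\qquad P(|G_{ij}|\ge x)\le Ce^{-nx^2/C}.$$

*Proof.* Restrict all matrices to a $2\times2$ principal block containing the entry $(i,j)$. On this block, $\|\Sigma_0\|\le2$. The block of $\Sigma$ has the law of $\Psi^{1/2}(nW^{-1})\Psi^{1/2}$, where $\Psi=S_n+I_2/n$ and $W\sim W_2(n+3,I_2)$ is independent of the data. Therefore
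$$|G_{ij}|\le\|\Psi-\Sigma_0\|+\|\Psi\|\,\|nW^{-1}\|\,\|W/n-I_2\|.$$
Bernstein's inequality gives the stated tail bound for $\|\Psi-\Sigma_0\|$ and $\|W/n-I_2\|$, and bounds their moments of each fixed order $l$ by $O(n^{-l/2})$. The norm $\|nW^{-1}\|$ is at most 2 when $\|W/n-I_2\|\le1/2$. Its eighth moment is bounded, because each diagonal entry of $W^{-1}$ is the reciprocal of a $\chi^2_{n+2}$ variable. Both claims follow. ∎

*Proof of Theorem 2.1.* Consider procedure (a), and take $C$ large enough that $t\le1$. Separating the cases $|G_{ij}|\le t/2$ and $|G_{ij}|>t/2$ gives
$$|H_{ij}-\sigma_{ij}|\le\tfrac32\min\{|\sigma_{ij}|,t\}+3|G_{ij}|\,1\{|G_{ij}|>t/2\}.$$
The row sums of $\min\{|\sigma_{ij}|,t\}$ are at most $t+ct^{1-q}/(1-q)\le C\delta$. By Lemma A.1 and the Cauchy–Schwarz inequality, for large $\gamma$ the second term has expected squared Frobenius norm at most
$$Cp^2e^{-2L}/n\le Cc^2/n\le C\delta^2.$$
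Hence $Z=\|H-\Sigma_0\|$ satisfies $EZ^2\le C\delta^2$.

Let $A=H+\{\delta-\lambda_{\min}(H)\}_+I_p$. Then $A\succeq\delta I_p$ and
$$\Sigma_0\preceq(1+Z/\delta)A,\qquad A\preceq\Sigma_0+(2Z+\delta)I_p.$$
Since $w(A)$ minimizes $w^TAw$ among portfolios,
$$\mathrm{VR}\{w(A)\}\le(1+Z/\delta)\{1+\kappa(2Z+\delta)\}.$$
Taking expectations proves the first bound.

For procedure (b), put $\lambda=\gamma p/n$ and $\Psi=S_n+\lambda I_p$. Given the data, $\Sigma^{-1}$ has the law of $n^{-1}\Psi^{-1/2}W\Psi^{-1/2}$ with $W\sim W_p(n+p+1,I_p)$. By rotation invariance,
$$E\{w(\Sigma)^T\Psi w(\Sigma)\mid S_n\}=\frac{1+E\sum_{j\ge2}W_{1j}^2/W_{11}^2}{\mathbf 1^T\Psi^{-1}\mathbf 1}=\frac{1+(p-1)/(n+p-1)}{\mathbf 1^T\Psi^{-1}\mathbf 1}\le2w_0^T\Psi w_0 .$$

We use the following consequence of Koltchinskii and Lounici (2017). If $\hat\Gamma$ is the sample covariance of $n$ independent $N(0,\Gamma)$ vectors and $\|\Gamma\|\le1$, then for $x\ge1$, with probability at least $1-e^{-x}$,
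$$\|\hat\Gamma-\Gamma\|\le C\Big\{\sqrt{(\mathrm{tr}\,\Gamma+x)/n}+(\mathrm{tr}\,\Gamma+x)/n\Big\}.$$
Apply this to the vectors $(\Sigma_0+\lambda I_p)^{-1/2}X_i$, for which $\mathrm{tr}\,\Gamma\le n/\gamma$, with $x=n/\gamma$. For large $\gamma$, it gives $\Sigma_0\preceq2\Psi$ with probability at least $1-e^{-n/\gamma}$. In all cases, $\Sigma_0\preceq pI_p\preceq n\Psi$.

Thus $\Sigma_0\preceq Z'\Psi$ for a function $Z'$ of the data with $EZ'^2\le C$. Also, $E(w_0^TS_nw_0)^2\le3v_0^2$ and $\lambda\|w_0\|^2\le\lambda\kappa v_0$. The Cauchy–Schwarz inequality bounds the risk by $C(1+\kappa\lambda)$. ∎

*Proof of Proposition 2.2.* Let $J_l$ be the $l\times l$ matrix of ones. Take $\Sigma_0$ block diagonal, with blocks of size $k\theta$ of two types:
$$\tfrac12I+\tfrac1{2k}J_{k\theta}\qquad\text{and}\qquad\tfrac12I+\tfrac12(I_k-J_k/k)\otimes J_\theta .$$
Let exactly $p/(k\theta^2)$ blocks be of the first type. Then $\Sigma_0\in\mathcal G_0(k\theta,2)$. Equal weights on the assets of the second type show that $v_0\le1/p$.

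Thresholding $\Sigma_0$ gives a matrix $H_0\succeq I_p/2$. It equals $\frac12(1+1/k)I$ on the assets of the first type. On the others it has $\theta\times\theta$ blocks $\frac12I+\frac12(1-1/k)J_\theta$.

By Lemma A.1, $\max_{ij}|G_{ij}|<t/2$ with probability at least $1/2$. On this event, $H$ has the same support as $H_0$, and $\|H-H_0\|\le\theta t/2\le1/4$. The adjusted matrix $A$ therefore satisfies $H_0/2\preceq A\preceq7H_0/2$.

It follows that each of the two types contributes an amount of order $p/\theta$ to $\mathbf 1^TA^{-1}\mathbf 1$. So $w(A)$ places total weight at least $1/C$ on the first type. Applying the Cauchy–Schwarz inequality to the $p/(k\theta^2)$ block totals gives
$$w(A)^T\Sigma_0w(A)\ge\frac1{2k}\cdot\frac{k\theta^2}{C^2p}\ge\frac{\theta^2v_0}{2C^2}. \qquad ∎$$

## B Proof of Theorem 2.3 and Related Lemmas

**Lemma B.1.** *If $\Sigma_0\preceq A\preceq\Sigma_0+bI_p$, then $\mathrm{VR}\{w(A)\}\le1+\kappa b/4$.*

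*Proof.* Put $B=A-\Sigma_0\succeq0$ and $h=w(A)-w_0$. Since $\mathbf 1^Th=0$, both $h^TAw(A)$ and $h^T\Sigma_0w_0$ vanish. Completing the square gives
$$h^T\Sigma_0h=-h^TB(w_0+h)\le w_0^TBw_0/4\le b\kappa v_0/4. \qquad ∎$$

The next lemma shows that the thresholding noise is negligible on each fixed vector, although we bound its spectral norm only by a multiple of $\Delta$.

**Lemma B.2.** *Let $R=T(S_n)-T(\Sigma_0)$. Under (S), for all large $n$ and uniformly over $\mathcal G_0(s,\kappa)$,*
$$\|ER^2\|\le3\Delta^2/L,\qquad E\|R\|^4\le C_\eta\Delta^4 .$$

*Proof.* Put $s_1=s+1$. Let $Z$ be the sample covariance of two independent centred normal variables with variances at most one. For $0<x\le1/2$,
$$Ee^{nx(Z-x)}\le(1-x^2)^{-n/2}e^{-nx^2}\le e^{-nx^2(1-x^2)/2}. \tag{4}$$
If $\sigma_{ij}=0$, apply (4) with $x=\tau$ and use $y_+^2\le e^y$. For large $n$, this gives $ER_{ij}^2\le e^{-L}/n\le s/(np)$. For every entry, $|R_{ij}|\le|(S_n)_{ij}-\sigma_{ij}|$, so $ER_{ij}^2\le2/n$. Consequently, $\sum_jER_{ij}^2\le3s_1/n$.

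Write $i\sim j$ when $\sigma_{ij}\ne0$, which includes $i=j$. If $l\not\sim i$ and $l\not\sim j$, changing the sign of coordinate $l$ shows that $ER_{ij}R_{jl}=0$. The same holds if $i\not\sim j$ and $i\not\sim l$. So a nonzero term requires either $l\sim i$ or $i\sim j\sim l$. The Cauchy–Schwarz inequality now gives
$$\|ER^2\|\le\max_i\sum_{j,l}|ER_{ij}R_{jl}|\le\frac{3s_1^2}n+\frac{2s_1^2}n\le\frac{3\Delta^2}L .$$

For the second claim, let $M_{ij}=1\{\sigma_{ij}=0,\ |(S_n)_{ij}|>\tau\}$. For a large constant $C_1$,
$$|R_{ij}|\le C_1\tau\big(1\{i\sim j\}+M_{ij}\big)+\big(|(S_n)_{ij}-\sigma_{ij}|-C_1\tau\big)_+ .$$
By Bernstein's inequality, the Frobenius norm of the last term has fourth moment at most $Cp^4e^{-4L}/n^2\le C\Delta^4$. The matrix $(1\{i\sim j\})$ has norm at most $s_1$. It remains to prove $E\|M\|^4\le C_\eta s_1^4$.

Colour the covariance graph greedily with $s_1$ colours, and subdivide the colour classes. This partitions $[p]$ into at most $2s_1$ sets, each of size at most $e^L$ and each consisting of independent coordinates. Let $M^{(a,b)}$ be the corresponding blocks of $M$, and put $j_0=\lceil5/\eta\rceil$.

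Suppose that $j_0$ specified entries in one row of a block all equal one. Then some signed sum of the corresponding sample covariances exceeds $j_0\tau$. By (4) with $x=\sqrt{j_0}\,\tau$, this has probability at most $2^{j_0}e^{-j_0(1+\eta)L}$ for large $n$. A union bound over rows, columns and choices of entries yields
$$P(\|M^{(a,b)}\|\ge j_0)\le2^{j_0+1}e^{L-\eta j_0L}\le C_\eta e^{-4L}.$$
Since $\|M^{(a,b)}\|\le e^L$ always, $E\|M^{(a,b)}\|^4\le C_\eta$. The inequality $\|M\|^2\le\sum_{a,b}\|M^{(a,b)}\|^2$ completes the proof. ∎

*Proof of Theorem 2.3.* Define the nonrandom matrix $A=T(\Sigma_0)+(1+2\eta)\Delta I_p$ and the portfolio $\bar w=w(A)$. Then $\tilde A=A+R$. Since $\|T(\Sigma_0)-\Sigma_0\|\le\Delta$,
$$\Sigma_0+2\eta\Delta I_p\preceq A\preceq\Sigma_0+2(1+\eta)\Delta I_p .$$
Lemma B.1 and the inequality $2\eta\Delta\|\bar w\|^2\le w_0^TAw_0$ give
$$\mathrm{VR}(\bar w)\le1+(1+\eta)\kappa\Delta/2,\qquad \|\bar w\|^2\le C_\eta\kappa v_0. \tag{5}$$

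Let $Q$ be the spectral projection of $\tilde A$ onto $(-\infty,\eta\Delta)$. We use the integral solution of Sylvester's equation (Bhatia, 1997, Section VII.2). Explicitly, differentiating $Qe^{x\tilde A}e^{-xA}\bar w$ in $x$ gives
$$Q\bar w=-\int_0^\infty Qe^{x\tilde A}Re^{-xA}\bar w\,dx .$$
Here $\|Qe^{x\tilde A}\|\le e^{x\eta\Delta}$. The vector $e^{-xA}\bar w$ is nonrandom and has norm at most $e^{-2x\eta\Delta}\|\bar w\|$. Lemma B.2 therefore yields
$$E\|Q\bar w\|\le\eta^{-1}\sqrt{3/L}\,\|\bar w\| .$$

Put $b=\|(\hat A-A)\bar w\|/(\Delta\|\bar w\|)$ and $z=\|R\|/\Delta$. We have $\hat A-\tilde A=(\hat A-\tilde A)Q$ and $\|\hat A-\tilde A\|\le\|R\|$. Hence
$$\|(\hat A-A)\bar w\|\le\|R\bar w\|+\|R\|\,\|Q\bar w\|.$$
This gives $b\le2z$. Together with Lemma B.2 and $\|Q\bar w\|\le\|\bar w\|$, it also gives $Eb=o(1)$, uniformly over the class.

Let $h=w(\hat A)-\bar w$. The first-order conditions give $h^T\hat Ah=-h^T(\hat A-A)\bar w$. Since $\hat A\succeq\eta\Delta I_p$,
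$$\|h\|\le b\|\bar w\|/\eta,\qquad h^T\hat Ah\le b^2\Delta\|\bar w\|^2/\eta .$$
Also, $\Sigma_0\preceq A\preceq\hat A+\|R\|I_p$. Therefore
$$h^T\Sigma_0h\le\eta^{-2}(1+z)b^2\,\Delta\|\bar w\|^2 .$$
By Hölder's inequality and Lemma B.2,
$$E\{(1+z)b^2\}\le C(Eb)^{1/3}\{E(1+z)^4\}^{2/3}=o(1).$$
Thus $E\,h^T\Sigma_0h=o(\kappa\Delta v_0)$ by (5). Minkowski's inequality, (5) and $\Delta\sim(1+\eta)\sqrt2\,\delta\to\infty$ prove the theorem. ∎

## C Proof of Lemmas 3.1, 3.2 and 3.3

We will use the following consequence of (C1):
$$\frac1k\sum_{(g,i):\,\pi(g,i)=j}\alpha_g^2\le\frac{ua^2}k\le2a\le\eta\qquad(j\in[N]). \tag{6}$$

*Proof of Lemma 3.1.* A group asset has variance $1+\eta$ under $K$. By (6), a sector asset has variance at most $1+2\eta$. So (2) satisfies the diagonal and eigenvalue constraints.

Two group assets are correlated only if they lie in the same cluster, and a cluster has at most $2\eta^{-2}\theta\le p/N$ assets. The variables $D_j$ are independent given $(\alpha,\pi)$, because each $\zeta_{gi}$ enters only one of them. By (1), a sector asset is therefore correlated with at most $dp/N$ sector assets.

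Every remaining nonzero entry of $K$ joins a group $g$ to a sector $\pi(g,i)$ and has absolute value $|\alpha_g|/k\le\beta$. The number of these entries in a row is at most
$$\max\{k\max_jt_j,\ u\theta\}\le(1+2\eta)kp/(2N).$$
Thus (C2) gives $\sum_{i\ne j}|\sigma_{ij}|^q\le c$, which implies the weak $\ell_q$ constraint.

Define a portfolio $w^\circ$ as follows. Each asset in sector $j$ has weight $1/(Nt_j)$. Each asset in group $g$ with loading $\pm1$ on $U_g$ has weight $\mp\alpha_g/(N\theta)$. Its return under $K$ is
$$N^{-1}\big(\mathbf 1^TD+\mathbf 1^T\xi-\alpha^TU\big)=0 .$$
By (1),
$$\kappa v_0\le\|w^\circ\|^2\le\frac1{N\min_jt_j}+\frac1{m\theta}\le\frac4{(1-\eta)p}. \qquad ∎$$

*Proof of Lemma 3.2.* Write $\mathbf U,\mathbf Y,\mathbf V$ for the $n$ copies of $U,Y,V$. Thus $\mathbf U$ is an $n\times m$ matrix independent of $\alpha$, and $\mathbf V=\mathbf U\alpha$. Let $\mathrm I$ denote mutual information and $\mathrm h$ differential entropy.

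*Step 1: the sector returns carry little information.* We show that
$$\mathrm I(\alpha;\mathbf U,\mathbf Y)\le\eta^2m/4. \tag{7}$$
As in Cai and Zhou (2012), we examine one row at a time and average over its unknown support. The mixture is bounded by the soft-covering argument used, for example, by Hayashi (2011).

Let $\mathcal F_g$ contain the coefficients, the slots and the $\zeta$ variables of all groups other than $g$. It is independent of $\alpha_g$, so the chain rule gives
$$\mathrm I(\alpha;\mathbf U,\mathbf Y)\le\sum_g\mathrm I(\alpha_g;\mathbf U,\mathbf Y\mid\mathcal F_g).$$
Condition on $\mathcal F_g$ and subtract the known contributions from $Y$. What remains is $n$ copies of
$$U_g\quad\text{and}\quad Y'=\alpha_g\sum_i\zeta_{gi}e_{\pi_i}+\xi',$$
where $\pi_i=\pi(g,i)$ and $e_j$ is the $j$th coordinate vector. The $\pi_i$ are conditionally independent and lie in disjoint classes. Each takes any given value with probability at most
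$$\frac u{Nu/k-m}\le\rho:=\frac{2k}{\eta N}.$$

Fix $\alpha_g=x$. Let $P_\pi$ be the law of these observations given $\pi=(\pi_i)$, and let $\bar P$ be its average over $\pi$. Let $P_0$ be the law under which all coordinates are independent standard normals. For $\mathcal A\subset[k]$, let $\ell_{\pi,\mathcal A}$ be the likelihood ratio of $P_\pi$ to $P_0$ restricted to the copies of $(U_g,(Y'_{\pi_i})_{i\in\mathcal A})$. In particular, $\ell_{\pi,\emptyset}=1$ and $\ell_{\pi,[k]}=dP_\pi/dP_0$.

Under $P_\pi$, one copy of this restricted vector is centred normal with covariance $I+B$, where
$$B=\begin{pmatrix}0&(x/k)\mathbf 1^T\\(x/k)\mathbf 1&(x^2/k)I\end{pmatrix},\qquad \|B\|\le2a,\qquad \|B\|_F^2\le|\mathcal A|\beta^2(2+a^2).$$
For each copy, an eigenvalue $\lambda$ of $B$ contributes
$$-\frac r2\log(1+\lambda)-\frac12\log(1-r\lambda)\le\frac{r(1+r)\lambda^2}{4(1-2a)^2}$$
to $\log E_{P_0}\ell_{\pi,\mathcal A}^{1+r}$. The inequality follows from Taylor's theorem. Put $\omega=(1+r)(1+\eta)n\beta^2/2$. Since $a\le\eta^2$, we obtain
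$$E_{P_\pi}\ell_{\pi,\mathcal A}^{\,r}=E_{P_0}\ell_{\pi,\mathcal A}^{1+r}\le e^{r\omega|\mathcal A|}. \tag{8}$$

Let $\pi'$ be an independent copy of $\pi$. Under $P_\pi$, the coordinates of $Y'$ outside $\pi$ are independent standard normals, independent of the rest. Integrating $\ell_{\pi',[k]}$ over them gives $\ell_{\pi,\mathcal A}$ with $\mathcal A=\{i:\pi_i=\pi_i'\}$. Given $\pi$, a specified set $\mathcal A$ occurs with probability at most $\rho^{|\mathcal A|}$. Jensen's inequality, the bound $(\sum y_l)^r\le\sum y_l^r$, and (8) now give
$$\begin{aligned}
\mathrm{KL}(\bar P\,\|\,P_0)&\le E_\pi E_{P_\pi}\log\sum_{\mathcal A}\rho^{|\mathcal A|}\ell_{\pi,\mathcal A}\\
&\le\frac1r\log\sum_{\mathcal A}(\rho e^\omega)^{r|\mathcal A|}\le\frac kr(\rho e^\omega)^r\le\frac{\eta^2}4 .
\end{aligned}$$
The last step is (C3). Since $P_0$ does not depend on $x$, this also bounds $\mathrm I(\alpha_g;\mathbf U,\mathbf Y\mid\mathcal F_g)$, and (7) follows.

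*Step 2: the $n$ exact linear measurements reveal little about most coefficients.* Condition on $\mathbf U$, which has rank $n$ almost surely. Let $O$ be an $n\times m$ matrix whose rows form an orthonormal basis of the row space of $\mathbf U$. Observing $\mathbf V$ is equivalent to observing $O\alpha$. By the Cauchy–Binet formula, there is a set $J$ of $n$ columns, depending only on $\mathbf U$, such that
$$(\det O_J)^2\ge\binom mn^{-1}\ge\Big(\frac n{em}\Big)^n.$$

The covariance of $O\alpha$ is at most $a^2I_n$, so $\mathrm h(O\alpha\mid\mathbf Y)\le\frac n2\log(2\pi ea^2)$, where $\pi$ here is the numerical constant. Since $\mathrm h(\alpha_g)=\log(2\eta a)$,
$$\mathrm h(O\alpha\mid\mathbf Y,\alpha_{J^c})=\log|\det O_J|+n\log(2\eta a)-\mathrm I(\alpha_J;\mathbf Y\mid\alpha_{J^c}).$$
Subtracting these entropies and using the chain rule, we get
$$\mathrm I(\alpha_{J^c};\mathbf Y,\mathbf V)\le\mathrm I(\alpha;\mathbf Y)+\frac n2\log\frac{12m}{\eta^2n}. \tag{9}$$

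The coefficients are independent, so the left side of (9) is at least $\sum_{g\notin J}\mathrm I(\alpha_g;\mathbf Y,\mathbf V)$. Each $\alpha_g$ is centred and bounded by $a$. Pinsker's inequality therefore bounds the second moment of its posterior mean by $2a^2\,\mathrm I(\alpha_g;\mathbf Y,\mathbf V)$. For $g\in J$, we use the bound $a^2$. Averaging over $\mathbf U$ and applying (7) gives
$$E\|E(\alpha\mid\mathcal D)\|^2\le a^2\Big(n+\frac{\eta^2m}2+n\log\frac{12m}{\eta^2n}\Big).$$
This is at most $\eta^2ma^2$ when $m\ge dn$ and $d(\eta)$ is large. ∎

*Proof of Lemma 3.3.* For a portfolio $w$, let $z_j$ be its total weight in sector $j$, let $f_l$ be its total weight in cluster $l$, and let $y_g$ be the loading of its group assets on $U_g$. Then
$$w^TKw=\frac1k\sum_{g,i}\big(y_g+\alpha_gz_{\pi(g,i)}\big)^2+z^T\Lambda z+\eta\|f\|^2 .$$

Put $\psi=\mathbf 1^Tz$, so that $z=(\psi/N)\mathbf 1+P_Nz$. Apply $(x+x')^2\ge(1-\eta)x^2-x'^2/\eta$ to each term of the first sum, with $x'=\alpha_g(P_Nz)_{\pi(g,i)}$. By (6), the subtracted terms total at most $\|P_Nz\|^2\le z^T\Lambda z$. Also, $\sum_lf_l=1-\psi$, and there are at most $\eta^2m$ clusters. Hence
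$$w^TKw\ge(1-\eta)\Big\|y+\frac\psi N\alpha\Big\|^2+\frac{(1-\psi)^2}{\eta m}. \tag{10}$$

Let $Z=(1-\eta)N^{-2}\,\mathrm{tr}\,\mathrm{Cov}(\alpha\mid\mathcal D)$. Since $a=N/m$, we have $0\le Z\le1/m$. Lemma 3.2 and $\|\alpha\|^2\ge(1-\eta)^2ma^2$ give
$$EZ\ge(1-\eta)(1-2\eta)/m .$$
A rule $\hat w$ is conditionally independent of $\alpha$ given $\mathcal D$. Therefore (10) implies
$$E(\hat w^TK\hat w\mid\mathcal D)\ge\min_{\psi\in\mathbb R}\Big\{Z\psi^2+\frac{(1-\psi)^2}{\eta m}\Big\}=\frac Z{1+\eta mZ}\ge(1-\eta)Z .$$
Taking expectations gives $E\,\hat w^TK\hat w\ge(1-\eta)^2(1-2\eta)/m\ge(1-4\eta)/m$. ∎
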